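# A Short Proof of the KL Bound for SDEs with Sparse Fractional Noise on a Fixed Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Gaussian processes give a cheap way to sample fractional noise on a time grid. For a Hurst exponent $H\in(1/3,1/2)$, Tong, Nguyen-Tang, Tran and Choi bound the Kullback-Leibler (KL) error of the resulting SDE solution by a power of the largest KL error of the one-time noise marginals. Their statement does not say how the sampled path is interpolated between grid points, and this choice matters. For the interpolations used by numerical solvers, we show that the bound holds because its right-hand side is infinite. For interpolation by the conditional law of the true noise, the right-hand side is finite, and we prove the bound from data processing and the equivalence of norms in finite dimension. Here the sampler's kernel matrix on the grid must be invertible, as it is for the exact kernel. The proof uses no rough path estimates and allows every exponent in $(0,1]$. Its constant depends on the grid and the kernel, but not on the inducing points, the vector field or the initial law. Counterexamples show that the bound fails for general Gaussian interpolations, and that for the conditional interpolation the constant must depend on the step size.

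## 1 Introduction

Fractional noise lets a stochastic differential equation (SDE) describe rough signals and signals with memory. Its increments are correlated, which makes exact simulation expensive. Tong et al. [14] avoid this cost with a sparse Gaussian process (GP): they fix a step size, draw a few inducing variables, and then draw the increments independently given those variables.

Their main theorem [14, Theorem 1] bounds the KL divergence between the approximate and exact solutions by $C\sup_t\mathrm{KL}(\widehat B_t\|B_t)^\theta$, where $B$ is the true noise and $\widehat B$ is the sampled path. The argument outlined in [14, §4.5] uses a distance estimate for Gaussian rough paths and the local Lipschitz continuity of the Itô-Lyons map. The difficulty is that a solution depends on the whole noise path, while the bound sees one time at a time.

In this paper, we treat this difficulty in finite dimension. The sampler changes only the covariance matrix of the grid increments. If the rest of the path is filled in with its true conditional law, the variances of $\widehat B_t$ determine that matrix. The theorem then follows from the formula for the KL divergence between Gaussians.

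We make three contributions. First, we prove the bound with any fixed step size and arbitrary inducing points, both for solver interpolations, where it is true but empty, and for the conditional interpolation with an invertible kernel matrix. Second, for the exact kernel and inducing points on the grid, we give an explicit constant and show that the terminal marginal controls the joint law of the increments. Third, we show that two stronger readings of the theorem are false. The proof of the theorem is Appendix A, and it does not use the other two results.

## 2 Related work

**Fractional noise and rough paths** [14] introduces the sampler and the inequality studied here. We know of no other proof of it, and our comparison is with the outline in the main text of that paper. That outline builds on [6, Corollary 10.6 and Theorem 8.5] and on [7], which proves convergence of log-densities along approximations of a given rough path. [3] studies variational inference with Markov approximations of fractional noise. [4] gives pathwise error bounds for learned fractional SDEs with $H>1/2$.

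**KL divergence and Gaussian processes** Bounding the divergence of SDE marginals by a divergence on path space is standard; [11] is one example. Our conditional interpolation is the construction behind variational sparse GPs [13], applied to the grid increments. [9] explains why it reduces a divergence between processes to a finite-dimensional one. Our covariance formula expresses the Mandelbrot-Van Ness decomposition [8, 10], and separating functions by continuing them around branch points is a classical device. [2] uses Schur complements of negatively correlated increments to study densities of rough differential equations, and Appendix B uses the same structure. What we add is the passage from one-time marginals to the joint law.

## 3 Background

### 3.1 Fractional noise

Throughout, $H\in(1/3,1/2)$, $\gamma=H-1/2$, $W$ is a scalar Brownian motion, and

$$B_t=\int_0^t(t-x)^\gamma\,dW_x,\qquad V(t)=\mathbb E[B_t^2]=\frac{t^{2H}}{2H},\qquad r(t,s)=\mathbb E[B_tB_s].\tag{1}$$

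We omit the factor $1/\Gamma(H+1/2)$ of [14]. It can be absorbed in the vector field and changes no divergence.

Let $c=\frac1{2H}+\int_0^\infty(y^\gamma-(y+1)^\gamma)^2dy$. For $0\le t<s$, the Itô isometry gives

$$\mathbb E[(B_s-B_t)^2]=V(s-t)+\int_0^t\big(y^\gamma-(y+s-t)^\gamma\big)^2dy\le c\,(s-t)^{2H}.\tag{2}$$

Writing $\int_0^t=\int_0^\infty-\int_t^\infty$ and rescaling the first integral, we obtain

$$2r(t,s)=a_s(t)-c\,(s-t)^{2H},\qquad a_s(t)=V(t)+V(s)+\int_0^\infty\big((t+x)^\gamma-(s+x)^\gamma\big)^2dx.\tag{3}$$

The function $a_s$ extends holomorphically to $\operatorname{Re}t>0$, because the integrand is holomorphic there and locally uniformly $O((1+x)^{2\gamma-2})$.

### 3.2 SDEs and KL divergence

As in [14], let $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ be of class $C_b^4$, and consider

$$dX_t=f(t,X_t)\,dB_t,\qquad d\widehat X_t=f(t,\widehat X_t)\,d\widehat B_t.\tag{4}$$

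Both equations start from $X_0\sim p_0$, independent of the noise. The laws of $X_t$ and $\widehat X_t$ are $p_t$ and $\widehat p_t$. The equations are solved pathwise with the canonical lift, which for scalar noise is $\frac12(B_t-B_s)^2$ [6, Chapter 8]. We use only that the solution is a measurable function $X_t=\Phi_t(X_0,B)$ of its inputs.

We need two standard facts about the KL divergence [5]. *Data processing:* applying the same measurable map to two random elements does not increase their divergence. *Chain rule:* the divergence of two pairs is that of their first components plus the mean conditional divergence of their second components. In particular, a common independent component adds nothing.

Finally, if $A$ is symmetric with eigenvalues $\lambda_i\ge-1$, then

$$\mathrm{KL}\big(\mathcal N(0,I+A)\,\|\,\mathcal N(0,I)\big)=\sum_i\psi(\lambda_i),\qquad\psi(x)=\tfrac12\big(x-\log(1+x)\big),\tag{5}$$

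where $\psi(-1)=\infty$.

### 3.3 Sparse Gaussian processes

Fix $\Delta=T/N$ and $t_i=i\Delta$. The true increments $Y_i=B_{t_i}-B_{t_{i-1}}$ form a vector $Y\sim\mathcal N(0,K)$. The matrix $K$ is invertible, since $Y_i$ involves the increments of $W$ on $[t_{i-1},t_i]$ and the earlier $Y_j$ do not.

The sampler of [14, (9)–(11)] uses a covariance kernel $k$ for the quotients $(B_{t+\Delta}-B_t)/\Delta$. We allow any covariance kernel, such as the exact one or a quadrature approximation of it. Put $G_{ij}=\Delta^2k(t_{i-1},t_{j-1})$, so that $G=K$ for the exact kernel.

Given inducing locations $Z$ with $k(Z,Z)$ invertible, the sampler draws $u\sim\mathcal N(0,k(Z,Z))$ and independent standard normals $\xi_i$. It returns

$$\widehat Y_i=\Delta\,(m_i+v_i\xi_i),\tag{6}$$

where $m_i$ and $v_i^2$ are the GP conditional mean and variance at $t_{i-1}$ given $u$. Let $Q$ be the covariance matrix of $(\Delta m_i)_i$. Then, as in [12, 1],

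$$\widehat Y\sim\mathcal N(0,\widehat K),\qquad\widehat K=Q+\operatorname{diag}R,\qquad R=G-Q\succeq0.\tag{7}$$

## 4 Convergence of Solutions with Sparse Noise

This section turns the sampled increments into a path, states the theorem, and then refines it for inducing points on the grid.

### 4.1 Forming paths from increments

The sampler fixes only the values $\widehat B_{t_i}=\widehat Y_1+\dots+\widehat Y_i$. We consider two ways to complete them.

**Solver paths** We either interpolate linearly or use the Euler-Maruyama interpolation of [14, (11)],

$$\widehat B_t=\widehat B_{t_{i-1}}+m_i(t-t_{i-1})+v_i\sqrt\Delta\,(\widetilde W_t-\widetilde W_{t_{i-1}}),\qquad t\in[t_{i-1},t_i].$$

Here $\widetilde W$ is a Brownian motion independent of $u$, with grid increments $\sqrt\Delta\,\xi_i$. We use only that $\widehat B_t$ is centered Gaussian with variance $O(t)$ as $t\to0$. This also holds for the continuous-time noise in [14, (12)] when $k$ is bounded.

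**The conditional path** Let $\eta=K^{-1/2}Y\sim\mathcal N(0,I)$ and $w(t)=\mathbb E[B_t\eta]$. The Gaussian process $U_t=B_t-w(t)^\top\eta$ is independent of $\eta$ and vanishes on the grid. Take $\widehat\eta=K^{-1/2}\widehat Y$ independent of $U$, and define $\widehat B$ by replacing $\eta$ with $\widehat\eta$:

$$B_t=w(t)^\top\eta+U_t,\qquad\widehat B_t=w(t)^\top\widehat\eta+U_t.\tag{8}$$

This path has the sampled increments. If $\widehat K=K$, it has exactly the law of $B$, so the interpolation adds no error of its own.

### 4.2 Convergence analysis

Write $\kappa=\sup_{t\in[0,T]}\mathrm{KL}(\widehat B_t\|B_t)$. Theorem 1 of [14] assumes that $p_0$ is continuous and positive, and that

$$\mathbb E[(\widehat B_t-\widehat B_s)^2]\le L|t-s|^{1/\varrho}\quad\text{for some }\varrho\in\big(\tfrac1{2H},\tfrac32\big].\tag{9}$$

For $\alpha\in(\frac13,\frac1{2\varrho})$ and $\theta\in(0,\frac12-\varrho\alpha)$, it asserts that (10) below holds for some constant $C$. We need neither assumption, and our range of $\theta$ contains that range.

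**Theorem 1** (KL bound for solutions). *Fix $H\in(1/3,1/2)$, the grid and the kernel $k$. Suppose that either*

*(a) $\widehat B$ is a solver path, or*

*(b) $\widehat B$ is the conditional path and $G$ is invertible.*

*Then there is a constant $C$ such that, for all $Z$, $f$, $p_0$, $t\in[0,T]$ and $\theta\in(0,1]$,*

$$\mathrm{KL}(\widehat p_t\|p_t)\le C\sup_{s\in[0,T]}\mathrm{KL}(\widehat B_s\|B_s)^\theta.\tag{10}$$

*In case (a), $\kappa=\infty$, and $C=1$ works for every grid. In case (b), $\kappa<\infty$, and $C$ depends only on $H$, $T$, $N$ and $G$.*

Case (a) settles the inequality for the paths that a solver produces, and shows that it says nothing about them. Case (b) is a real convergence statement: if the inducing points are chosen so that $\kappa\to0$, the solutions converge in KL divergence at rate $O(\kappa)$.

The proof of (b) has two steps. Data processing bounds the left-hand side by the squared size of $\widehat K-K$. We then show that the largest relative error in $\operatorname{Var}\widehat B_t$ is a norm of $\widehat K-K$. Appendix A gives the full argument.

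**Remark** The proof of (b) applies to any measurable function of $(X_0,B)$, such as the whole solution path or the output of an Euler scheme. Also, $\kappa$ is at most the divergence between the path laws of $\widehat B$ and $B$. Hence (10) remains true if its right-hand side is read as a path-space divergence.

### 4.3 Inducing points on the grid

For inducing points on the grid there is a bound that involves no interpolation.

**Proposition 2** (Terminal marginal). *Let $k$ be the exact kernel, let $Z\subseteq\{t_0,\dots,t_{N-1}\}$, and put $\Lambda=\operatorname{tr}K/\lambda_{\min}(K)$. Then $\Lambda\le cN^{2-2H}$, and for every $\theta\in(0,1]$,*

$$\mathrm{KL}(\widehat Y\|Y)\le\Lambda^5\,\mathrm{KL}(\widehat B_T\|B_T)^\theta.$$

By data processing, the same bound holds for the outputs of any one solver run on $\widehat Y$ and on $Y$. It also holds for $\mathrm{KL}(\widehat p_t\|p_t)$ with the conditional path. A single time suffices because the entries of $\widehat K-K$ are nonnegative, so they cannot cancel in $\operatorname{Var}\widehat B_T$. The proof is in Appendix B.

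**Limitation** The constant in Theorem 1(b) is not explicit for general $Z$, and that case does not cover a quadrature kernel with singular $G$. Theorem 1 does not cover every interpolation, and in case (b) it is not uniform in the step size. The next section shows that these last two restrictions cannot be removed.

## 5 Counterexamples

### 5.1 Varying the interpolation

One might read [14, Theorem 1] as a claim about every Gaussian path that has the sampled grid values and satisfies (9). That claim is false.

**Proposition 3** (Marginals alone do not suffice). *Take the exact kernel and $Z=\{t_0,\dots,t_{N-1}\}$. There is a continuous centered Gaussian process $\widehat B$ whose grid increments have the sampler's law, which satisfies (9), and for which $\kappa=0$ but $\mathrm{KL}(\widehat p_T\|p_T)>0$. Here $n=1$, $f(t,x)=T-t$ and $p_0=\mathcal N(0,1)$.*

*Proof.* For this $Z$ we have $\widehat K=K$. Let $B^*$ be an independent copy of $B$, put $\beta=2\pi/\Delta$, and set

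$$\widehat B_t=\cos(\beta t)B_t+\sin(\beta t)B^*_t.$$

This process equals $B$ on the grid and has covariance $\cos(\beta(t-s))\,r(t,s)$. Its variances are those of $B$, so $\kappa=0$. Its increment variances exceed those of $B$ by $O(|t-s|^2)$, so (2) gives (9).

Integration by parts gives $X_T=X_0+\int_0^TB_t\,dt$, and likewise for $\widehat X_T$. Since $r>0$ on $(0,T]^2$,

$$\operatorname{Var}X_T-\operatorname{Var}\widehat X_T=\int_0^T\!\!\int_0^T\big(1-\cos(\beta(t-s))\big)\,r(t,s)\,ds\,dt>0.$$

Hence $\widehat p_T\ne p_T$. ∎

Any proof of (10) must therefore use more about $\widehat B$ than Gaussianity and (9).

### 5.2 Varying the step size

For the conditional path, one might hope for a constant that depends on $L$, $f$ and $p_0$ instead of the grid. This also fails.

**Proposition 4** (Dependence on the step size). *Let $T=1$, $H=9/20$ and $\varrho=4/3$, and use exact kernels. There are a $C_b^4$ field $f$ on $[0,1]\times\mathbb R^2$, a continuous positive density $p_0$, and a sequence of grids and inducing sets with the following property. The conditional paths satisfy (9) with a common $L$, but $\mathrm{KL}(\widehat p_1\|p_1)/\kappa^\theta\to\infty$ for every $\theta\in(0,1/2]$.*

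The construction is in Appendix C.

## 6 Conclusion

On a fixed grid, the KL bound of [14] needs no rough path estimates. For solver paths it follows from the variance near time zero. For the conditional path with an invertible kernel matrix, it follows because the marginal variances determine the covariance of the sampled increments. A useful bound that is uniform in the step size would need further assumptions or a different form.

## References

[1] M. Bauer, M. van der Wilk, and C. E. Rasmussen. Understanding probabilistic sparse Gaussian process approximations. In *NeurIPS*, 2016.

[2] T. Cass, M. Hairer, C. Litterer, and S. Tindel. Smoothness of the density for solutions to Gaussian rough differential equations. *Annals of Probability*, 43(1):188–239, 2015.

[3] R. Daems, M. Opper, G. Crevecoeur, and T. Birdal. Variational inference for SDEs driven by fractional noise. In *ICLR*, 2024.

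[4] M. Dehshiri, K. Martinez, and L. Viitasaari. Error analysis for learning fractional stochastic differential equations with applications in neural approximations. arXiv:2605.04168, 2026.

[5] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[6] P. K. Friz and M. Hairer. *A Course on Rough Paths*. Springer, second edition, 2020.

[7] L. Hodgkinson, C. van der Heide, F. Roosta, and M. W. Mahoney. Stochastic normalizing flows. arXiv:2002.09547, 2020.

[8] B. B. Mandelbrot and J. W. Van Ness. Fractional Brownian motions, fractional noises and applications. *SIAM Review*, 1968.

[9] A. G. de G. Matthews, J. Hensman, R. E. Turner, and Z. Ghahramani. On sparse variational methods and the Kullback-Leibler divergence between stochastic processes. In *AISTATS*, 2016.

[10] J. Picard. Representation formulae for the fractional Brownian motion. arXiv:0912.3168, 2009.

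[11] D. Sanz-Alonso and A. M. Stuart. Gaussian approximations of small noise diffusions in Kullback-Leibler divergence. arXiv:1605.05878, 2016.

[12] E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. In *NeurIPS*, 2006.

[13] M. K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *AISTATS*, 2009.

[14] A. Tong, T. Nguyen-Tang, T. Tran, and J. Choi. Learning fractional white noises in neural stochastic differential equations. In *NeurIPS*, 2022.

## A Proof of Theorem 1

### A.1 Solver paths

As $t\to0$, we have $\operatorname{Var}\widehat B_t/V(t)=O(t^{1-2H})\to0$. By (5), $\mathrm{KL}(\widehat B_t\|B_t)\to\infty$. Thus $\kappa=\infty$, which proves case (a). ∎

### A.2 Variances determine the covariance

For a real symmetric $N\times N$ matrix $A$ and $t\in(0,T]$, put

$$q_A(t)=w(t)^\top A\,w(t)/V(t).$$

This function is bounded, since (8) gives $|w(t)|^2\le V(t)$. We write $\|\cdot\|_F$ for the Frobenius norm.

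**Lemma 5.** *There is $D=D(H,T,N)$ such that $\|A\|_F\le D\sup_t|q_A(t)|$ for every symmetric $A$.*

*Proof.* The supremum is a seminorm on a finite-dimensional space. It therefore suffices to show that $q_A\equiv0$ implies $A=0$.

The vector $\eta$ is an invertible linear image of $(B_{t_i})_{i=1}^N$. Hence $w(t)=S\,(2r(t,t_i))_{i=1}^N$ for an invertible matrix $S$. Put $F=S^\top AS$ and $a(z)=(a_{t_i}(z))_{i=1}^N$, and define

$$P(z,y)=(a(z)-cy)^\top F\,(a(z)-cy),\qquad\operatorname{Re}z>0,\quad y\in\mathbb C^N.$$

If $q_A\equiv0$, then (3) gives

$$P\big(z,(t_1-z)^{2H},\dots,(t_N-z)^{2H}\big)=0\qquad\text{for }z\in(0,t_1).$$

Fix such a $z$ and choose any $j_1,\dots,j_N\in\{0,1,2\}$. Continue this identity analytically along a loop based at $z$ that stays in the right half-plane, avoids the points $t_i$, and winds $j_i$ times around each $t_i$. The function $a$ returns to its initial value, while $(t_i-z)^{2H}$ is multiplied by $\omega^{j_i}$, where $\omega=e^{4\pi\mathrm iH}$.

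The numbers $1,\omega,\omega^2$ are distinct because $4H$ is not an integer. So $P(z,\cdot)$ vanishes on a product of $N$ three-point sets. It has degree at most two in each variable, and is therefore the zero polynomial. Its quadratic part is $c^2y^\top Fy$, so $F=0$ and $A=0$. ∎

### A.3 The conditional path

Let $A=K^{-1/2}\widehat KK^{-1/2}-I$, so that $\widehat\eta\sim\mathcal N(0,I+A)$. Since $R\succeq0$, the Cauchy-Schwarz inequality gives $R\preceq N\operatorname{diag}R$. Also $\operatorname{tr}\widehat K=\operatorname{tr}G$. By (7),

$$G/N\preceq\widehat K\preceq(\operatorname{tr}G)\,I.\tag{11}$$

As $G$ is invertible, there is $\Lambda\ge1$, independent of $Z$, such that the eigenvalues of $A$ lie in $J=[\Lambda^{-1}-1,\Lambda-1]$. Every $q_A(t)$ lies in $J$ too, because $|w(t)|^2\le V(t)$ and $0\in J$. From (5) and $\psi(x)=\int_0^x\frac{y\,dy}{2(1+y)}$, we get

$$\frac{x^2}{4\Lambda}\le\psi(x)\le\frac{\Lambda x^2}{4}\quad\text{and}\quad\psi(x)\le\Lambda\qquad\text{for }x\in J.\tag{12}$$

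By (8), $\operatorname{Var}\widehat B_t=V(t)(1+q_A(t))$. Hence $\kappa=\sup_t\psi(q_A(t))\le\Lambda$.

Again by (8), $X_t$ and $\widehat X_t$ are the same measurable function of $(X_0,U,\eta)$ and of $(X_0,U,\widehat\eta)$, respectively. The pair $(X_0,U)$ is independent of both $\eta$ and $\widehat\eta$. Data processing, (5), (12) and Lemma 5 now give

$$\mathrm{KL}(\widehat p_t\|p_t)\le\mathrm{KL}(\widehat\eta\|\eta)\le\frac\Lambda4\|A\|_F^2\le\frac{\Lambda D^2}4\sup_sq_A(s)^2\le\Lambda^2D^2\kappa\le\Lambda^3D^2\kappa^\theta.\tag{13}$$

This proves case (b) with $C=\Lambda^3D^2$. ∎

## B Proof of Proposition 2

**Signs** For $0<t<s$, differentiating (3) gives

$$\partial_s\partial_tr(t,s)=cH(2H-1)(s-t)^{2H-2}-\gamma^2\int_0^\infty(t+x)^{\gamma-1}(s+x)^{\gamma-1}dx<0.$$

Integrating over two distinct cells, and using continuity of $r$ at their endpoints, gives $K_{ij}\le0$ for $i\ne j$.

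The matrix $R$ is the covariance of $Y$ given its inducing coordinates, so its inducing rows and columns vanish. Conditioning a Gaussian vector with covariance $\Sigma$ on coordinate $l$ replaces $\Sigma_{ij}$ by $\Sigma_{ij}-\Sigma_{il}\Sigma_{lj}/\Sigma_{ll}$. If the off-diagonal entries are nonpositive and $i,j\ne l$, this cannot increase $\Sigma_{ij}$. By induction,

$$R_{ij}\le K_{ij}\le0\qquad\text{for distinct non-inducing }i,j.\tag{14}$$

Thus $\widehat K-K=\operatorname{diag}R-R$ has nonnegative entries.

**The bound** Since $\Lambda=\operatorname{tr}K/\lambda_{\min}(K)\ge N$, (11) shows that this $\Lambda$ may be used in §A.3. Moreover $V(T)=\sum_{i,j}K_{ij}\le\operatorname{tr}K$. Therefore

$$\|A\|_F\le\frac{\|\widehat K-K\|_F}{\lambda_{\min}(K)}\le\frac{\sum_{i,j}(\widehat K-K)_{ij}}{\lambda_{\min}(K)}=\frac{V(T)\,q_A(T)}{\lambda_{\min}(K)}\le\Lambda\,q_A(T).$$

So (13) holds with $D=\Lambda$ and with each supremum replaced by its value at $T$. As $\mathrm{KL}(\widehat Y\|Y)=\mathrm{KL}(\widehat\eta\|\eta)$, this is the stated inequality.

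**Size of the constant** We have $r(t,T)=\int_0^ty^\gamma(T-t+y)^\gamma dy$. Since $\gamma<0$, this gives $\partial_tr(t,T)\ge t^\gamma T^\gamma\ge T^{2H-1}$ for $0<t<T$. The $i$th row sum of $K$ is $r(t_i,T)-r(t_{i-1},T)$, and the off-diagonal entries are nonpositive. Gershgorin's theorem then yields

$$\lambda_{\min}(K)\ge\Delta\,T^{2H-1}.\tag{15}$$

By (2), $\operatorname{tr}K\le cN\Delta^{2H}$. Hence $\Lambda\le cN^{2-2H}$. ∎

## C Proof of Proposition 4

For an integer $b\ge2$, take $N=b^2$ and $Z=\{t_b,\dots,t_{N-1}\}$. The non-inducing increments are then $Y_1,\dots,Y_b$. Let $\kappa_b$ be the value of $\kappa$ for the conditional path. It is finite by Theorem 1. Recall that $2H=0.9$ and $1/\varrho=3/4$.

**A common $L$** By (7), (2) and (15),

$$\widehat K\preceq K+\operatorname{diag}R\preceq(1+c\Delta^{-0.1})K.$$

For $|t-s|\le\Delta$, (8) therefore gives

$$\mathbb E[(\widehat B_t-\widehat B_s)^2]\le(1+c\Delta^{-0.1})\,c\,|t-s|^{0.9}\le c(1+c)|t-s|^{3/4}.$$

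For grid times $l$ steps apart, the increment variance is at most

$$c(l\Delta)^{0.9}+c\min(l,b)\Delta^{0.9}\le2c\,(l\Delta)^{3/4},$$

because $\min(l,b)\le l^{3/4}b^{1/4}$ and $b^{1/4}=\Delta^{-1/8}$. Any interval splits into at most three intervals of these two kinds. So (9) holds with $L$ independent of $b$.

**Growth of $\kappa_b$** By (14) and (2),

$$\operatorname{Var}\widehat B_{t_b}=V(t_b)-\sum_{\substack{i,j\le b\\i\ne j}}R_{ij}\ge\sum_{i\le b}K_{ii}\ge bV(\Delta)=b^{0.1}V(t_b).$$

Hence $\kappa_b\to\infty$.

**The equation** Let $\zeta_1,\zeta_2$ be independent standard normals. For $j\ge1$, put $I_j=[2j,2j+1]$ and $\pi_j=\mathbb P(\zeta_1\in I_j)$. Choose $b_j$ so that $\pi_j\kappa_{b_j}^{1/2}\to\infty$, and let $\widehat B^{(j)}$ be the corresponding path.

Pick a time at which the marginal divergence exceeds $\kappa_{b_j}/2$. By mean-square continuity and (5), a smooth probability density $h_j$ on $[0,1]$, concentrated close enough to that time, satisfies

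$$\mathrm{KL}\Big(\int_0^1h_j(t)\widehat B^{(j)}_t\,dt\ \Big\|\ \int_0^1h_j(t)B_t\,dt\Big)>\kappa_{b_j}/2.\tag{16}$$

Let $\chi_j$ be a smooth function that equals $1$ on $I_j$ and is supported within distance $1/4$ of it. Define

$$f(t,x)=\Big(0,\ \sum_j\varepsilon_j\,\chi_j(x_1)\int_t^1h_j(s)\,ds\Big),$$

with $\varepsilon_j>0$ small enough that $f\in C_b^4$. Let $X_0=(\zeta_1,\sigma(\zeta_1)\zeta_2)$, where $\sigma$ is continuous, positive, and equal to a constant $\sigma_j$ on each $I_j$. Then $p_0$ is continuous and positive.

The first coordinate of the solution stays equal to $\zeta_1$. When $\zeta_1\in I_j$, integration by parts shows that the second coordinate at time $1$ is

$$\sigma_j\zeta_2+\varepsilon_j\int_0^1h_j(t)B_t\,dt,$$

and likewise for $\widehat B^{(j)}$. By (16) and (5), we can choose $\sigma_j$ so small that the divergence between these two Gaussians still exceeds $\kappa_{b_j}/2$. For the $j$th sampler, the chain rule then gives $\mathrm{KL}(\widehat p_1\|p_1)\ge\pi_j\kappa_{b_j}/2$. Dividing by $\kappa_{b_j}^\theta$ with $\theta\le1/2$ proves the claim. ∎
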